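# Fundamental Limits of Convex Empirical Risk Minimization over All Binary Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** In high-dimensional binary models with Gaussian features, the error of optimally tuned ridge-regularized least-squares (RLS) depends only on the sampling ratio $\delta$ and the first Hermite coefficient $\nu$ of the link. Taheri, Pedarsani and Thrampoulidis bounded the gain of other convex losses over RLS one link at a time. We determine the largest gain over all links when $\delta$ is large. RLS needs $\delta\gg\nu^{-2}$ to recover the signal, whereas convex risk minimization has an all-or-nothing threshold at $\delta\log_2\delta=\nu^{-2}$. Below the threshold, every convex margin loss has vanishing correlation for every link, and we find the exact leading term of the smallest error. Above it, we find the smallest error up to absolute constants. One linear program with no tuning parameter attains the bounds on both sides. Consequently, the worst-case sub-optimality of RLS in squared error is of order $\delta^2$, and the Fisher information bound can be loose by a factor larger than any function of $\delta$. For monotone links the worst-case sub-optimality is of order $\delta$, and the threshold moves to $\delta=\nu^{-2}$, where the best squared correlation jumps from $1/2$ to $1$.

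## 1 Introduction

Convex Empirical Risk Minimization (ERM) is the standard way to fit a linear classifier, and least-squares is its simplest instance. This paper studies how much can be gained in high dimensions by choosing a better loss.

A binary model generates labels $y_i=f(\mathbf a_i^T\mathbf x_0)\in\{\pm1\}$, $i\in[m]$, from a unit vector $\mathbf x_0\in\mathbb R^n$ and a possibly random link $f$. Ridge-regularized ERM solves
$$\min_{\mathbf w\in\mathbb R^n}\ \frac1m\sum_{i=1}^m\mathcal L(y_i\mathbf a_i^T\mathbf w)+\frac\lambda2\|\mathbf w\|^2 .\tag{1}$$
We measure accuracy by the effective error
$$\sigma(\mathbf w):=\frac{\|\mathbf w-(\mathbf w^T\mathbf x_0)\mathbf x_0\|}{|\mathbf w^T\mathbf x_0|},\qquad\sigma(\mathbf 0):=\infty .$$
The squared correlation of $\mathbf w$ with $\mathbf x_0$ is $1/(1+\sigma(\mathbf w)^2)$.

Let $S\sim\mathcal N(0,1)$, $X:=Sf(S)$ and $\nu_f:=\mathbb EX$. Taheri, Pedarsani and Thrampoulidis [TPT20b] prove a lower bound $\sigma_\star(\delta,f)$ on the limiting error of (1), expressed through Fisher information. They also compute the limiting error $\sigma_{\rm LS}$ of optimally tuned RLS. Their formula [TPT20b, Lemma 3.2] is equivalent to $\delta\nu_f^2\sigma_{\rm LS}^2=1-\nu_f^2/(1+\sigma_{\rm LS}^2)$, so
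$$\frac{1-\nu_f^2}{\delta\nu_f^2}\le\sigma_{\rm LS}^2\le\frac1{\delta\nu_f^2}.\tag{2}$$
They conclude that RLS is within a factor $1.003$ of optimal for the standard logistic link, and within $2.442$ at signal strength $10$.

We ask how far such statements extend. *How large can the sub-optimality of RLS be over all links? Does a small $\nu_f$ defeat every convex loss, or only the square loss? Which link and which loss are extremal? What changes if the link is monotone?*

We keep the setting of [TPT20b].

**Assumption 1** (Proportional limit). $m,n\to\infty$ with $m/n\to\delta\in(0,\infty)$. Any limit in $\delta$ is taken afterwards.

**Assumption 2** (Gaussian features). The $\mathbf a_i$ are independent $\mathcal N(\mathbf 0,\mathbf I_n)$ vectors.

**Overview of Contributions.** Write $\xi:=1/(\delta\nu^2)$. By (2), this is essentially the squared error of RLS when $|\nu_f|=\nu$.

- We determine the smallest error of convex ERM over all links with $|\nu_f|\le\nu$; see Theorem 2.2. For $\xi>\log_2\delta$ its square is asymptotic to $\xi/\Gamma(\xi^{-1}\log_2\delta)$, with $\Gamma$ explicit. For $\xi<\log_2\delta$ the error is of order $(1+\xi)2^\xi/\delta$.
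- Both expressions are attained by one linear program on the reversed-wedge link. The lower bounds hold even if the loss is chosen after seeing the data and $\mathbf x_0$.
- The worst-case sub-optimality of RLS is of order $\delta^2$, and $\sigma_\star$ can be arbitrarily loose at a fixed $\delta$; see Corollaries 2.1 and 2.2.
- For every monotone link, RLS is asymptotically optimal when $\delta\nu_f^2<1$. The constant $1$ is sharp, and the worst-case sub-optimality is of order $\delta$; see Theorem 3.1 and Corollary 3.1.

### 1.1 Prior Work

Optimal losses in the proportional limit were derived for linear models in [BBEY13] and for binary models in [TPT20a, TPT20b]. For the sign link, [AKLZ20] finds errors of order $\delta^{-1}$ for the hinge and logistic losses and $\delta^{-1/2}$ for RLS. This is a gap of order $\delta$ in squared error. These works treat one link at a time, and we know of no earlier result on the extremal problem over links.

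Other barriers to convexity are known for penalties [CM22, TYR26], for planted regression [CS26], and for surrogate losses under adversarial label noise [DKTZ20]. The idea of optimizing over the cone of monotone score functions, which appears in Theorem 2.1, was developed for fixed-dimensional linear regression in [FKXS24].

The two parts of our extremal example have been studied separately. The reversed-wedge link comes from statistical physics [WR92], where its width $\sqrt{2\ln2}$ was identified as critical for on-line learning rules [INK97, IN97]. Our linear program is essentially the surrogate used in [MZZ21] for the negative perceptron, and it resembles PhaseMax [GS18]. The analysis in [MZZ21] covers random labels and monotone links with exponential tails.

The proofs rest on Gordon's inequality [Gor85, TOH15]. Lemma B.1(i) is a version of the Wasserstein outer bound of [MZ22].

**Notation.** $G\sim\mathcal N(0,1)$ is independent of all other variables. Its density and tail function are $\phi$ and $Q$. We write $\mathbb E[U;E]:=\mathbb E[U\mathbf 1_E]$ and $t_0:=\sqrt{2\ln2}$, so that $2\phi(t_0)=\phi(0)$. Positive constants $c,C$ may change from line to line.

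## 2 General Links

Our lower bounds cover a larger class than (1). Let $\mathbf Z$ have rows $y_i\mathbf a_i^T$, and consider
$$\min_{\mathbf w}\ F(\mathbf Z\mathbf w)+\tfrac\lambda2\|\mathbf w\|^2,\tag{3}$$
where $\lambda\ge0$ and $F:\mathbb R^m\to(-\infty,\infty]$ is convex and invariant under permutations of the coordinates. Let $\mathcal W$ be the set of least-norm minimizers of all such problems whose minimum is finite and attained. Define
$$\sigma_{\rm cvx}(\delta,f):=\sup\big\{s\ge0:\ \mathbb P\big(\sigma(\mathbf w)\ge s\ \text{ for all }\mathbf w\in\mathcal W\big)\to1\big\}.$$
The main object of the paper is
$$\Sigma(\delta,\nu):=\inf\{\sigma_{\rm cvx}(\delta,f):\ 0<|\nu_f|\le\nu\}.$$

### 2.1 Asymptotic Performance

We use one tool for lower bounds and one for upper bounds. Both are proved in Appendix B. For $s,b>0$, let
$$K(s,b):=\max_{Y\in\{X,-X\}}\ \sup_\psi\ \mathbb E\big[(G-bY)\,\psi(Y+sG)\big],$$
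where $\psi$ ranges over nondecreasing functions with $\mathbb E\,\psi(Y+sG)^2\le1$.

**Theorem 2.1** (A certificate for all convex losses). *If $b\ge s>0$ and $\delta K(s,b)^2<1$, then $\sigma_{\rm cvx}(\delta,f)\ge s$.*

For upper bounds we use the linear program
$$\max_{\mathbf w}\ \sum_{i=1}^m y_i\mathbf a_i^T\mathbf w\qquad\text{subject to}\qquad y_i\mathbf a_i^T\mathbf w\ge-1,\quad i\in[m].\tag{LP}$$
This is (1) with $\lambda=0$, where $\mathcal L(t)=-t$ for $t\ge-1$ and $\mathcal L(t)=\infty$ otherwise. Let $\mathcal S$ be the set of $s>0$ for which there are $v\in\mathbb R$ and $\beta\ge0$ such that $\zeta:=(sG-X-v)_+$ satisfies
$$\mathbb P(\zeta>0)=1/\delta,\qquad\mathbb E[X(\beta+\zeta)]=0,\qquad\delta\,\mathbb E(\beta+\zeta)^2=s^2.\tag{4}$$

**Lemma 2.1** (Asymptotic error of LP). *Let $\delta\ge16$, $0<\nu_f\le1/4$ and $\varepsilon>0$. With probability tending to one, (LP) has a solution and every solution has error at most $\sup\mathcal S+\varepsilon$, where $\sup\emptyset:=0$. In particular, $\sigma_{\rm cvx}(\delta,f)\le\sup\mathcal S$.*

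### 2.2 Fundamental Limits and an Optimal Estimator

The *reversed-wedge link* of width $t$ is $f(x)=\operatorname{sign}\big(x(x^2-t^2)\big)$. It satisfies $X\ge-t$ and $\nu_f=4\phi(t)-2\phi(0)$. Thus $\nu_f$ decreases to zero as $t$ increases to $t_0$.

Let $Y_0$ denote $-X$ at width $t_0$. That is, $Y_0=|S|$ if $|S|\le t_0$, and $Y_0=-|S|$ otherwise. Its cumulant generating function is
$$\Lambda(\theta)=\frac{\theta^2}2+\ln\Big(2\big[Q(\theta-t_0)-Q(\theta)+Q(\theta+t_0)\big]\Big).$$
The derivative $\Lambda'$ increases from $0$ to $t_0$ on $(0,\infty)$. For $\kappa\in(0,1)$, define
$$\Gamma(\kappa):=\Big(\frac{\theta}{\Lambda'(\theta)}\Big)^2,\qquad\text{where }\theta\text{ solves }\Lambda'(\theta)=t_0\sqrt\kappa .$$
By Lemma C.3, $\Gamma$ is nondecreasing, $\Gamma(0+)=1$, and $\Gamma(\kappa)\sim((1-\kappa)\ln2)^{-2}$ as $\kappa\to1$.

**Theorem 2.2** (The limit over all links). *Fix $\varepsilon\in(0,1)$ and let $\xi=1/(\delta\nu^2)$.*

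*(a) As $\delta\to\infty$, uniformly over $\xi\ge(1+\varepsilon)\log_2\delta$,*
$$\Sigma(\delta,\nu)^2=(1+o(1))\,\frac{\xi}{\Gamma(\xi^{-1}\log_2\delta)}.$$

*(b) There are absolute constants $c,C$ such that, for $\delta\ge\delta_0(\varepsilon)$ and $\xi\le(1-\varepsilon)\log_2\delta$,*
$$c\,\frac{(1+\xi)\,2^\xi}{\delta}\le\Sigma(\delta,\nu)\le C\,\frac{(1+\xi)\,2^\xi}{\delta}.$$

*In both cases (LP) attains the upper bound on the reversed-wedge link with $\nu_f=\min\{\nu,\delta^{-1/2}\}$.*

The proof is in Appendix C. The error diverges in case (a) and vanishes in case (b). Hence the best correlation jumps from $0$ to $1$ at
$$\boxed{\ \delta\log_2\delta=\nu^{-2}\ }$$
At this point the squared correlation of RLS is only about $1/\log_2\delta$. On the other hand, when $\delta\nu_f^2\log_2\delta\to0$, part (a) shows that RLS is asymptotically optimal for every link.

An informal calculation explains the base $2$. Suppose that $\mathbf w$ has component $\mu\ge0$ along $\mathbf x_0$ and an orthogonal component of norm $\alpha$. If $X\ge-t$, the constraints of (LP) amount roughly to $t\mu+\alpha\sqrt{2\ln\delta}\le1$, and the normalized objective is about $\nu\mu+\alpha/\sqrt\delta$. The vertex $\alpha=0$ wins when $2\delta\nu^2\ln\delta>t^2$. As $\nu\to0$, the smallest possible $t^2$ tends to $2\ln2$.

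### 2.3 The Sub-optimality Gap of RLS for General Links

**Corollary 2.1** (Worst-case gap). *For all large $\delta$,*
$$c\,\delta^2\le\sup_{f:\,\nu_f\ne0}\ \frac{\sigma_{\rm LS}^2(\delta,f)}{\sigma_{\rm cvx}^2(\delta,f)}\le C\,\delta^2.$$

The upper bound cannot be obtained by comparing RLS with $\sigma_\star$, as the next result shows.

**Corollary 2.2** (Looseness of the Fisher information bound). *Fix a sufficiently large $\delta$. Every reversed-wedge link with $0<\nu_f\le\delta^{-1/2}$ has $\sigma_\star(\delta,f)\le C/\delta$. However, $\sigma_{\rm cvx}(\delta,f)\to\infty$ as $\nu_f\to0$.*

Both corollaries are proved in Section C.5.

## 3 Monotone Links

Call $f$ *monotone* if $x\mapsto\mathbb P(f(x)=1)$ is monotone. Examples are the sign, logistic and probit links, with or without random label flips. Let $\Sigma_{\rm mon}(\delta,\nu)$ be defined like $\Sigma(\delta,\nu)$, with the infimum restricted to monotone links.

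### 3.1 Fundamental Limits and an Optimal Estimator

The extremal example is now the *dead-zone link*. It outputs a fair coin for $|x|\le t$ and $\operatorname{sign}(x)$ otherwise. It satisfies $X\ge-t$ and $\nu_f=2\phi(t)$.

**Theorem 3.1** (The limit over monotone links). *Let $\xi=1/(\delta\nu^2)$.*

*(a) For fixed $\varepsilon>0$, as $\delta\to\infty$, we have $\Sigma_{\rm mon}^2=(1+o(1))\,\xi$ uniformly over $\xi\ge1+\varepsilon$.*

*(b) For fixed $\xi<1$, as $\delta\to\infty$, we have $\Sigma_{\rm mon}=\delta^{-(1-\xi)/2+o(1)}$. This rate is attained by (LP) on the dead-zone link.*

*(c) For all $\delta\ge1$ and $\nu>0$, we have $\Sigma_{\rm mon}\ge c/(\delta\nu)$.*

The proof is in Appendix D.

### 3.2 The Sub-optimality Gap of RLS for Monotone Links

Parts (a) and (b) can be read directly in terms of RLS, for large $\delta$. As long as its squared correlation stays below $1/2$, no convex loss improves on it to leading order for any monotone link. Once its squared correlation exceeds $1/2$, there is a monotone link with the same $\nu_f$ on which (LP) has correlation tending to one.

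**Corollary 3.1** (Worst-case gap). *For all large $\delta$, the supremum of $\sigma_{\rm LS}^2/\sigma_{\rm cvx}^2$ over monotone links with $\nu_f\neq0$ lies in $[c\delta,C\delta]$.*

## 4 Conclusion and Future Work

We determined how much convex margin losses can improve on least-squares in binary models with large sampling ratio. For general links they reduce the number of samples needed for recovery by at most a logarithmic factor, and this is attained with the exact constant. For monotone links they cannot reduce the number needed for weak recovery, to leading order.

Three questions remain. We do not describe the window $\xi=(1+o(1))\log_2\delta$. We do not identify the constants in Theorem 2.2(b). Finally, our losses depend on the data through the margins $y_i\mathbf a_i^T\mathbf w$, as in (1). Losses that treat the two labels differently may have another threshold for asymmetric links.

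## A Useful Facts

### A.1 On Gaussian Tails

For $j=0,1,2$, let $Q_j(x):=\int_x^\infty(y-x)^j\phi(y)\,dy$ and $\ell_j:=-Q_j'/Q_j>0$. The function $Q_j$ is log-concave by Prékopa's theorem. The ratio $Q_j/\phi$ is a Laplace transform, so it is log-convex. Hence $0\le\ell_j'\le1$. We also use the standard bounds
$$x\le\ell_0(x)\le x+1/x,\qquad Q_j(x)\le j!\,x^{-j}Q(x)\qquad(x>0).\tag{5}$$
As $x\to\infty$, the last bound is an asymptotic equality and $\ell_j(x)\sim x$.

Call $Y$ *admissible* if $|Y|$ has the law of $|S|$. Both $X$ and $-X$ are admissible. An admissible $Y$ has density at most $2\phi<1$, and $|\mu Y+\alpha G|$ has the law of $\sqrt{\mu^2+\alpha^2}\,|G|$. We write $\Lambda_Y(\theta):=\ln\mathbb Ee^{\theta Y}$.

**Lemma A.1.** *Fix $M$. Let $Y$ be admissible, $s\ge1$, $-2\le u\le Ms$ and $\vartheta_j:=\ell_j(u)/s$. Then $\vartheta_j=O(1)$. For $T\in\{1,Y,|Y|\}$,*
$$\mathbb E[T\,Q_j(u-Y/s)]=Q_j(u)\big(\mathbb E[Te^{\vartheta_jY}]+O(s^{-2})\big).$$
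*The implied constants depend only on $M$.*

*Proof.* Since $0\le\ell_j'\le1$, we have $\ell_j(u)\le\ell_j(0)+|u|$. For the same reason, $Q_j(u-y/s)=Q_j(u)e^{\vartheta_jy-\rho}$ with $0\le\rho\le y^2/(2s^2)$. Integrate, using the bound $2\phi$ on the density. ∎

### A.2 On Rearrangements

For $\mathbf v\in\mathbb R^m$, let $\mathbf v^\uparrow\in L^2(0,1)$ be its empirical quantile function. Then
$$\|\mathbf v^\uparrow\|=\|\mathbf v\|/\sqrt m,\qquad\|\mathbf v^\uparrow-\mathbf r^\uparrow\|\le\|\mathbf v-\mathbf r\|/\sqrt m .$$
The maximum of $\mathbf r^T\pi(\mathbf v)$ over permutations $\pi$ equals $m\langle\mathbf r^\uparrow,\mathbf v^\uparrow\rangle$.

Let $q_{\mu,\alpha}$ be the quantile function of $W=\mu X+\alpha G$. As an element of $L^2(0,1)$, it is Lipschitz in $(\mu,\alpha)$. Let $W'=\mu'X+\alpha'G$ with $\alpha'>0$, and let $U'$ be the uniform variable with $W'=q_{\mu',\alpha'}(U')$. For nondecreasing $r\in L^2(0,1)$, the rearrangement inequality gives $\mathbb E[r(U')W]\le\langle r,q_{\mu,\alpha}\rangle$. Therefore
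$$\langle r,\,q_{\mu',\alpha'}-q_{\mu,\alpha}\rangle\le\mathbb E[r(U')(W'-W)].\tag{6}$$

### A.3 On Gaussian Comparison

**Proposition A.1** ([Gor85]; see also [TOH15]). *Let the matrix $\mathbf B$ and the vectors $\mathbf g,\mathbf h$ have independent standard Gaussian entries. Let $i$ range over a compact set, let $\mathbf u_i$ be a unit vector depending continuously on $i$, and let $\omega$ be continuous. For every $x\in\mathbb R$,*
$$\mathbb P\Big(\min_i\max_{\|\mathbf r\|=1}\big\{\mathbf r^T\mathbf B\mathbf u_i+\omega(i,\mathbf r)\big\}<x\Big)\le2\,\mathbb P\Big(\min_i\max_{\|\mathbf r\|=1}\big\{\mathbf g^T\mathbf r+\mathbf h^T\mathbf u_i+\omega(i,\mathbf r)\big\}\le x\Big).$$

## B Asymptotics: Proofs of Theorem 2.1 and Lemma 2.1

By rotational invariance, take $\mathbf x_0=\mathbf e_1$. Then $\mathbf Z=[\mathbf z,\mathbf A]$, where $\mathbf z$ consists of independent copies of $X$ and $\mathbf A$ is an independent standard Gaussian matrix. Write $\mathbf w=(\mu,\alpha\mathbf u)$ with $\alpha\ge0$ and $\|\mathbf u\|=1$, so that $\sigma(\mathbf w)=\alpha/|\mu|$.

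### B.1 Two Uniform Inequalities

**Lemma B.1.** *There are numbers $\epsilon_n\to0$ and events $\Omega_n$ with $\mathbb P(\Omega_n)\to1$ on which the following hold. For all $\mu\in\mathbb R$, $\alpha\ge0$, unit vectors $\mathbf u$, and $\mathbf r\in\mathbb R^m$ with $\|\mathbf r^\uparrow\|=1$,*

*(i)* $\ \|(\mu\mathbf z+\alpha\mathbf A\mathbf u)^\uparrow-q_{\mu,\alpha}\|\le\alpha/\sqrt\delta+\epsilon_n(|\mu|+\alpha)$;

*(ii)* $\ \frac1m\big(\mu\,\mathbf r^T\mathbf z-\alpha\|\mathbf A^T\mathbf r\|\big)\le\langle\mathbf r^\uparrow,q_{\mu,\alpha}\rangle-\alpha/\sqrt\delta+\epsilon_n(|\mu|+\alpha)$.

*Proof.* Both inequalities are homogeneous in $(\mu,\alpha)$. Their terms are uniformly Lipschitz in $(\mu,\alpha)$ on the event $\|\mathbf Z\|_{\rm op}=O(\sqrt m)$. By a finite net argument, it suffices to treat one pair with $\alpha>0$.

Put $q=q_{\mu,\alpha}$ and $d(\mathbf v):=\frac{\sqrt m}\alpha\|(\mu\mathbf z+\alpha\mathbf v)^\uparrow-q\|$. The function $d$ is 1-Lipschitz. Let $\mathbf g\in\mathbb R^m$ and $\mathbf h\in\mathbb R^{n-1}$ be standard Gaussian. Convergence of empirical measures in Wasserstein distance gives $d(\mathbf g)=o_P(\sqrt m)$. Also $\|\mathbf h\|=\sqrt n+o_P(\sqrt m)$. We apply Proposition A.1 conditionally on $\mathbf z$.

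For (i), take $i=(\mathbf u,\mathbf v)$ with $\|\mathbf v\|\le2(\sqrt m+\sqrt n)$, and take $\omega=-\mathbf r^T\mathbf v-d(\mathbf v)$. With high probability $\mathbf v=\mathbf A\mathbf u$ is allowed for every $\mathbf u$. Then the first min-max is at most $-\max_{\mathbf u}d(\mathbf A\mathbf u)$. The second min-max equals
$$\min_{\mathbf v}\{\|\mathbf g-\mathbf v\|-d(\mathbf v)\}-\|\mathbf h\|\ge-d(\mathbf g)-\|\mathbf h\|.$$
Thus $\max_{\mathbf u}d(\mathbf A\mathbf u)\le\sqrt n+o_P(\sqrt m)$, which is (i).

For (ii), take $\mathbf B=\mathbf A^T$, let the outer index be a unit vector $\mathbf r\in\mathbb R^m$, and take $\omega=(m\langle\mathbf r^\uparrow,q\rangle-\mu\mathbf r^T\mathbf z)/\alpha$. After the change $\mathbf g\to-\mathbf g$, the second min-max is
$$\|\mathbf h\|+\min_{\mathbf r}\frac{m\langle\mathbf r^\uparrow,q\rangle-\mathbf r^T(\mu\mathbf z+\alpha\mathbf g)}\alpha\ \ge\ \|\mathbf h\|-d(\mathbf g).$$
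Hence $\|\mathbf A^T\mathbf r\|+\omega\ge\sqrt n-o_P(\sqrt m)$ for all unit $\mathbf r$. Rescaling $\mathbf r$ gives (ii). ∎

### B.2 Proof of Theorem 2.1

Let $\Pi(\mathbf v)$ be the convex hull of the permutations of $\mathbf v$. Every $F$ in (3) is at most $F(\mathbf v)$ on $\Pi(\mathbf v)$. So if $\mathbf w\in\mathcal W$, no vector $\mathbf w'$ of smaller norm has $\mathbf Z\mathbf w'\in\Pi(\mathbf Z\mathbf w)$. This property is invariant under positive scaling.

Fix $s'<s$. Suppose that, on $\Omega_n$, a unit vector $\mathbf w$ with this property has $\alpha/|\mu|\le s'$. We treat $\mu>0$. For $\mu<0$, replace $X$ by $-X$. Set
$$\Delta:=\frac{s\mu-\alpha}{1+sb},\qquad\mu':=\mu-b\Delta,\qquad\alpha':=\alpha+\Delta .$$
Then $\Delta$ is bounded below by a positive constant, and $\alpha'=s\mu'>0$. Moreover
$$\mu^2+\alpha^2-\mu'^2-\alpha'^2=2\Delta\mu'(b-s)+\Delta^2(1+b^2)>0.$$
The compact convex sets $\{\mu'\mathbf z+\mathbf A\mathbf u':\|\mathbf u'\|\le\alpha'\}$ and $\Pi(\mathbf Z\mathbf w)$ are therefore disjoint. A separating vector $\mathbf r$ with $\|\mathbf r^\uparrow\|=1$ satisfies
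$$\tfrac1m\big(\mu'\mathbf r^T\mathbf z-\alpha'\|\mathbf A^T\mathbf r\|\big)>\langle\mathbf r^\uparrow,(\mathbf Z\mathbf w)^\uparrow\rangle.$$
Apply Lemma B.1(ii) on the left and Lemma B.1(i) on the right, and then use (6):
$$\frac\Delta{\sqrt\delta}-o(1)\le\langle\mathbf r^\uparrow,q_{\mu',\alpha'}-q_{\mu,\alpha}\rangle\le\Delta\,\mathbb E[\mathbf r^\uparrow(U')(G-bX)]\le\Delta K(s,b).$$
The last step holds because $\mathbf r^\uparrow(U')$ is a nondecreasing function of $X+sG$ with second moment one. For large $n$ this contradicts $K(s,b)<1/\sqrt\delta$. ∎

### B.3 Proof of Lemma 2.1

We work on $\Omega_n$ and assume $\mathbf Z^T\mathbf 1\ne\mathbf 0$, which holds almost surely.

**Existence.** If a unit vector $\mathbf w$ had $\mathbf Z\mathbf w\ge\mathbf 0$, Lemma B.1(i) would give $\mathbb E(\mu X+\alpha G)_-\le1/4+o(1)$. But this expectation equals $(\sqrt{2/\pi}-\mu\nu_f)/2>0.27$. So the feasible set of (LP) is compact for large $n$. Small multiples of $\mathbf Z^T\mathbf 1$ are feasible and have positive value, so every solution is nonzero.

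Take any sequence of data sets in $\Omega_n$ and solutions $\widehat{\mathbf w}$. Pass to a subsequence along which the coordinates of $\widehat{\mathbf w}/\|\widehat{\mathbf w}\|$ converge to $(\mu,\alpha)$. If $\alpha=0$, the error tends to zero. It remains to show that $\alpha>0$ implies $\mu>0$ and $\alpha/\mu\in\mathcal S$.

**The dual vector.** Let $\mathbf v=\mathbf Z\widehat{\mathbf w}/\|\widehat{\mathbf w}\|$. Its entries are at least $v_{\min}:=-1/\|\widehat{\mathbf w}\|$. Put $\tau=\alpha/\sqrt\delta$ and $q=q_{\mu,\alpha}$. By linear programming duality, there is $\mathbf r$ with
$$\mathbf Z^T\mathbf r=\mathbf 0,\qquad\|\mathbf r^\uparrow\|=1,\qquad\tau\mathbf r=-\beta_n\mathbf 1-\boldsymbol\zeta_n .$$
Here $\beta_n\in(0,\tau]$, and $\boldsymbol\zeta_n\ge\mathbf 0$ is supported where $\mathbf v$ equals $v_{\min}$. One permutation sorts both $\mathbf r$ and $\mathbf v$. Hence $\langle\mathbf r^\uparrow,\mathbf v^\uparrow\rangle=\mathbf r^T\mathbf v/m=0$.

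Lemma B.1(ii) gives
$$\langle\mathbf r^\uparrow,q_{\mu',\alpha'}\rangle\ge\alpha'/\sqrt\delta-o(1)\qquad\text{for every }\mu'\in\mathbb R,\ \alpha'\ge0.\tag{7}$$
In particular $\langle\mathbf r^\uparrow,q-\mathbf v^\uparrow\rangle\ge\tau-o(1)$. Lemma B.1(i) gives $\|q-\mathbf v^\uparrow\|\le\tau+o(1)$. Together these imply
$$\langle\mathbf r^\uparrow,q\rangle\to\tau,\qquad\mathbf v^\uparrow+\tau\mathbf r^\uparrow\to q\ \text{ in }L^2 .$$
The support condition says that $\boldsymbol\zeta_n=(w_n\mathbf 1-\mathbf v-\tau\mathbf r)_+$, where $w_n=v_{\min}-\beta_n$. Along a further subsequence, $\beta_n\to\beta\ge0$ and $w_n\to w\in[-\infty,0]$. Therefore
$$\mathbf r^\uparrow\to r:=-\big(\beta+(w-q)_+\big)/\tau\ \text{ in }L^2,\qquad\|r\|=1.$$

**The equations.** Let $W=\mu X+\alpha G=q(U)$ and $\zeta=(w-W)_+$. By (7), the identity $\langle r,q\rangle=\tau$, and (6),
$$(\alpha'-\alpha)/\sqrt\delta\le\mathbb E\big[r(U')\big((\mu'-\mu)X+(\alpha'-\alpha)G\big)\big].$$
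As $(\mu',\alpha')\to(\mu,\alpha)$, we have $r(U')\to r(U)$ almost surely. The convergence also holds in $L^2$, because these variables have the same law. Approaching from every direction gives $\mathbb E[Xr(U)]=0$ and $\mathbb E[Gr(U)]=1/\sqrt\delta$. Thus
$$\mathbb E[X(\beta+\zeta)]=0,\qquad-\mathbb E[G\zeta]=\alpha/\delta,\qquad\delta\,\mathbb E(\beta+\zeta)^2=\alpha^2.$$
The second equation shows that $w$ is finite. By Gaussian integration by parts, it reads $\mathbb P(\zeta>0)=1/\delta$.

If $\mu\le0$, then $\mathbb E[\zeta\mid X]$ is nondecreasing in $X$. This gives $\mathbb E[X(\beta+\zeta)]\ge\nu_f\,\mathbb E(\beta+\zeta)>0$, a contradiction. So $\mu>0$. Dividing by $\mu$ and replacing $G$ by $-G$ yields (4) with $s=\alpha/\mu$. ∎

## C Fundamental Limits for General Links: Proofs for Section 2

### C.1 Auxiliary Results

For $Y\in\{X,-X\}$, $s>0$ and $v\in\mathbb R$, let $E:=\{Y+sG>v\}$ and
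$$P:=\mathbb P(E),\qquad N:=\mathbb E[G;E]=\mathbb E\,\phi\Big(\frac{v-Y}s\Big),\qquad D:=\mathbb E[Y-\mathbb EY;E].$$
We have $D\ge0$, because $\mathbb P(E\mid Y)$ increases with $Y$. Put $p_\delta:=1/(\delta\ln^2\delta)$. From the law of $|Y+sG|$, as $\delta\to\infty$,
$$p_\delta\le P\le\tfrac12\quad\Longrightarrow\quad-1\le\frac v{\sqrt{1+s^2}}\le(1+o(1))\sqrt{2\ln\delta}.\tag{8}$$

**Lemma C.1** (Reduction to tail events).

*(a) Let $h\in L^2(0,\frac12)$. Suppose that $N-bD\le\int_0^Ph$ for both choices of $Y$ and all $v$ with $P\le\frac12$. Then $K(s,b)^2\le b^2\nu_f^2+2\int_0^{1/2}h^2$.*

*(b) Fix $\gamma>0$. Let $|\nu_f|\le\nu$ and $s\le b\le(1-\gamma)\sqrt\xi$. Suppose that $N\le bD$ for both choices of $Y$ whenever $p_\delta\le P\le\frac12$. Then $\sigma_{\rm cvx}(\delta,f)\ge s$ for $\delta\ge\delta_0(\gamma)$.*

*Proof.* (a) Let $W=Y+sG$, and let $U$ be its distribution function evaluated at $W$. Define $H=h(1-U)$ if $U>\frac12$, and $H=-h(U)$ otherwise. The variable $R:=G-b(Y-\mathbb EY)-H$ has mean zero.

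We have $\mathbb E[R;W>v]\le0$ for every $v$. For $P\le\frac12$ this is the hypothesis. For $P>\frac12$ it is the hypothesis for $(-Y,-G)$, applied to the complementary event.

A bounded nondecreasing function is almost everywhere a constant plus a positive mixture of indicators of half-lines. By truncation, $\mathbb E[R\psi(W)]\le0$ for every nondecreasing square-integrable $\psi$. Hence $\mathbb E[(G-bY)\psi(W)]\le\mathbb E[(H-b\,\mathbb EY)\psi(W)]$. The Cauchy–Schwarz inequality and $\mathbb EH=0$ finish the proof.

(b) We always have $N\le\int_0^PQ^{-1}(z)\,dz$. So (a) applies with $h(z)=Q^{-1}(z)\mathbf 1\{z\le p_\delta\}$. Since $Q^{-1}(z)^2\le2\ln(1/z)$, we get $\delta K^2\le(1-\gamma)^2+O(1/\ln\delta)$. Now apply Theorem 2.1. ∎

**Lemma C.2** (Consequence of a bounded density). *Suppose that the density of $Y$ is at most $\rho$ on a set $B$. For $a\ge0$ and an absolute constant $C$,*
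$$\mathbb E[G;\,E,\,Y\in B]\le aP+\frac1{1+a}\int_0^P\ln_+\frac pz\,dz,\qquad p:=\frac{C\rho s\,e^{-a^2/2}}{(1+a)^2}.$$
*Here $\int_0^\infty\ln_+(p/z)\,dz=p$ and $\int_0^\infty\ln_+^2(p/z)\,dz=2p$.*

*Proof.* For $a'\ge0$, let $\chi=\phi-a'Q=(\ell_0-a')Q$. Conditioning on $Y$ gives $\mathbb E[G-a';E,Y\in B]\le\rho s\int\chi_+$.

If $a'\le2$, we use $\int\chi_+\le1$. If $a'>2$, put $x_0=a'-2/a'\ge a'/2$. By (5), $\ell_0(x_0)\le a'$, and so $\chi(x)\le(x-x_0)_+Q(x)$. Thus $\int\chi_+\le Q_2(x_0)/2\le\phi(x_0)/x_0^3$. In both cases,
$$\int\chi_+\le\frac{Ce^{-a'^2/2}}{(1+a')^3}.$$
Take $a'=a+x/(1+a)$ with $x\ge0$. Then $a'^2/2\ge a^2/2+x-\frac12$. The expectation in the lemma is therefore at most $aP+(xP+pe^{-x})/(1+a)$. Choose $x=\ln_+(p/P)$. ∎

**Lemma C.3** (The reversed wedge is extremal).

*(a) The ratio $\Lambda'(\theta)/\theta$ is nonincreasing on $(0,\infty)$, with limit $1$ at zero. As $\theta\to\infty$, $t_0-\Lambda'(\theta)\sim1/\theta$.*

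*(b) If $Y$ is admissible and $\mathbb EY=0$, then $\Lambda_Y'(\theta)\ge\Lambda'(\theta)$ for all $\theta>0$. If instead $|\mathbb EY|\le\nu$, then $\Lambda_Y'(\theta)\ge\Lambda'(\theta)-O(\nu)$, uniformly for bounded $\theta>0$.*

*Proof.* (a) Since $e^{-t_0^2/2}=\frac12$, the derivative of $Q(\theta-t_0)-Q(\theta)+Q(\theta+t_0)$ is $-\varrho(\theta)$, where $\varrho(\theta):=2\phi(\theta)\sinh^2(t_0\theta/2)$. Hence
$$1-\frac{\Lambda'(\theta)}\theta=\frac{\varrho(\theta)}{\theta\int_\theta^\infty\varrho}.$$
The right side is the hazard rate, at $x=\theta^2/2$, of the function
$$\frac{\varrho(\sqrt{2x})}{\sqrt{2x}}\ \propto\ e^{-x}\sqrt x\,\prod_{j\ge1}\Big(1+\frac{t_0^2x}{2\pi^2j^2}\Big)^2.$$
This function is log-concave, so its hazard rate is nondecreasing. The limit at zero is $\Lambda''(0)=1$. The last claim follows from Laplace's method, since the density of $Y_0$ has a positive left limit at its endpoint $t_0$.

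(b) Let $\eta=\Lambda'(\theta)\in(0,t_0)$. We must show that $\mathbb E[(Y-\eta)e^{\theta Y}]\ge0$. The odd part of $(y-\eta)e^{\theta y}$ is $yJ(|y|)$, where
$$J(x)=\cosh\theta x-\eta\,\frac{\sinh\theta x}x=\sum_{j\ge0}\frac{(\theta x)^{2j}}{(2j)!}\Big(1-\frac{\eta\theta}{2j+1}\Big).$$
We claim that $J(x)-J(t_0)$ has the sign of $x-t_0$ for $x>0$. If $\eta\theta\le3$, then $J$ is increasing and the claim holds. Otherwise $J(0)<0<J(t_0)$, because $\eta<t_0$. The coefficients of $J-J(t_0)$ are then nonpositive up to some index $j_0$ and positive afterwards. So $(J(x)-J(t_0))/x^{2j_0}$ is increasing, which proves the claim.

The even part has the same expectation for every admissible $Y$. When $\mathbb EY=0$, the odd part has expectation $\mathbb E[Y(J(|Y|)-J(t_0))]$. By the claim, this is smallest for $Y=Y_0$. Finally, $\mathbb E[(Y_0-\eta)e^{\theta Y_0}]=0$.

If $|\mathbb EY|\le\nu$, mix the law of $Y$ with that of $|S|$ or $-|S|$, with weight $O(\nu)$, to make the mean zero. This changes $\Lambda_Y'$ by $O(\nu)$ for bounded $\theta$. ∎

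**Lemma C.4** (LP at a hard edge). *Let $X\ge-t$ with $t>0$, let $\nu_f=\nu>0$, and put $k_1^2:=t^2\xi+2t\sqrt{\xi/\delta}+2$. Every $s\in\mathcal S$ satisfies*
$$\mathbb P(X\le-t+s/k_1)\le Ck_1e^{k_1^2/2}/\delta.$$

*Proof.* In (4), put $u=(v-t)/s$, so that $\zeta=s\big(G-u-(X+t)/s\big)_+$. Suppose that $u>0$. Then (5) and the first equation of (4) give $\mathbb E\zeta\le s/(\delta u)$ and $\mathbb E\zeta^2\le2s^2/(\delta u^2)$. The second equation gives $\beta\le t\,\mathbb E\zeta/\nu$. Substituting into the third gives $1\le k_1^2/u^2$.

So $u\le k_1$ in all cases. The lemma follows from
$$1/\delta=\mathbb E\,Q\big(u+(X+t)/s\big)\ge\mathbb P(X\le-t+s/k_1)\,Q(k_1+1/k_1).\qquad∎$$

### C.2 Proof of Theorem 2.2(a): Lower Bound

In this subsection and the next, constants may depend on $\varepsilon$. Put
$$k=\sqrt{2\ln\delta},\qquad\kappa=\xi^{-1}\log_2\delta,\qquad\eta=k/\sqrt\xi=t_0\sqrt\kappa,$$
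and let $\theta_*$ solve $\Lambda'(\theta_*)=\eta$. The claim of the theorem is $\Sigma\sim k/\theta_*$.

We have $\eta\le\theta_*\le C$, and $\Lambda''$ is bounded below on bounded sets. Hence, for small fixed $\gamma>0$,
$$\Lambda'((1+\gamma)\theta_*)\ge(1+c\gamma)\eta,\qquad\Lambda'((1-\gamma)\theta_*)\le(1-c\gamma)\eta.\tag{9}$$

Let $|\nu_f|\le\nu$, $\theta=(1+\gamma)\theta_*$ and $s=k/\theta$. Then $ck\le s\le\sqrt\xi$, so $\nu s\le\delta^{-1/2}$. Take $v$ with $p_\delta\le P\le\frac12$, and put $u=v/s$ and $\vartheta=\ell_0(u)/s$. By (8), $-2\le u\le(1+o(1))k$. So Lemma A.1 applies, and
$$c/s\le\vartheta\le(1+o(1))\theta .$$

We have $N=\mathbb E[\ell_0(u-Y/s)\,Q(u-Y/s)]$, and $\ell_0$ is 1-Lipschitz. Lemma A.1 therefore gives
$$N/P=\ell_0(u)+O(1/s)=(1+o(1))\,s\vartheta.$$
Lemmas A.1 and C.3(b) give
$$D/P=\Lambda_Y'(\vartheta)-\mathbb EY+O(s^{-2})\ge\Lambda'(\vartheta)-O(\nu+s^{-2})=(1-o(1))\Lambda'(\vartheta).$$
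The last step uses $\Lambda'(\vartheta)\ge c/s$. Now Lemma C.3(a) and (9) yield
$$\frac ND\le(1+o(1))\frac{s\vartheta}{\Lambda'(\vartheta)}\le(1+o(1))\frac{k}{\Lambda'(\theta)}\le(1+o(1))\frac{\sqrt\xi}{1+c\gamma}.$$
All estimates are uniform in $f$, $v$ and $\xi$.

Take $b=\sqrt\xi/(1+c\gamma/2)$, with $c$ as in (9). Then $N\le bD$ for large $\delta$, and $b\ge k/\Lambda'(\theta)\ge s$. Lemma C.1(b) gives $\Sigma\ge k/((1+\gamma)\theta_*)$. ∎

### C.3 Proof of Theorem 2.2(a): Upper Bound

Take the reversed-wedge link with $\nu_f=\nu$, and let $Y=-X$. Its width is $t_0-O(\nu)$. Hence $\Lambda_Y'=\Lambda'+O(\nu)$ on bounded sets.

Suppose that some $s\in\mathcal S$ satisfies $s\ge k/((1-2\gamma)\theta_*)$. With $v$ from (4), put $u=v/s$. Since $P=1/\delta$, Lemma A.1 applies by (8). It shows that $Q(u)$ is of order $1/\delta$. Thus $u\sim k$, and $\vartheta_j\sim k/s$ for each $j$. In particular, $\vartheta_1\le(1-\gamma)\theta_*$ for large $\delta$. The same lemma gives
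$$\mathbb E\zeta^j=s^j\,\mathbb E\,Q_j(u-Y/s)\sim\frac{j!\,s^j}{\delta k^j}\qquad(j=1,2).$$
Together with (9), it also gives
$$\frac{\mathbb E[Y\zeta]}{\mathbb E\zeta}=\Lambda'(\vartheta_1)+O(\nu+s^{-2})\le(1-c\gamma+o(1))\,\eta.$$
Here we used $\nu=\eta/(k\sqrt\delta)$ and $s^{-2}\le C\eta^2/k^2$.

The second equation of (4) now gives $\beta=\mathbb E[Y\zeta]/\nu\le(1-c\gamma+o(1))\,s/\sqrt\delta$. Therefore
$$\sqrt{\mathbb E(\beta+\zeta)^2}\le\beta+\sqrt{\mathbb E\zeta^2}\le(1-c\gamma+o(1))\,s/\sqrt\delta.$$
This contradicts the third equation. So $\sup\mathcal S\le k/((1-2\gamma)\theta_*)$ for large $\delta$. Apply Lemma 2.1 and let $\gamma\to0$. ∎

### C.4 Proof of Theorem 2.2(b)

**Lower bound for $\xi\ge1$.** Let $|\nu_f|\le\nu$, and note that $\nu\le\delta^{-1/2}$. For a small absolute constant $c_0$, take
$$s=\frac{c_0\,\xi\,2^\xi}\delta,\qquad b=\sqrt{\xi-\tfrac12},\qquad a=t_0\sqrt{\xi-1}.$$
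Then $s\le\delta^{-\varepsilon}\log_2\delta$. For large $\delta$ we have $s\le b$ and $bs\le1$.

Let $P\le\frac12$, and choose $y$ with $\mathbb P(Y>y)=P$. Among events of probability $P$, the event $E$ maximizes the integral of $Y+sG$. So $D+sN\ge\mathbb E[Y-\mathbb EY;Y>y]$, which gives
$$N-bD\le(1+bs)N-b\,\mathbb E[Y-\mathbb EY;Y>y].\tag{10}$$

*Case $P\ge\sqrt s$.* The density of $Y$ is below one. Hence $N\le s$, and
$$\mathbb E[Y-\mathbb EY\mid Y>y]\ge\mathbb E|Y-\operatorname{med}Y|\ge\tfrac14 .$$
The right side of (10) is at most $2s-b\sqrt s/4$, which is negative for large $\delta$.

*Case $P<\sqrt s$.* By the Cauchy–Schwarz inequality,
$$\phi(0)-\frac\nu2\le\mathbb EY_+\le\mathbb E\big[|S|;|S|\le y_+\big]+\sqrt P=2\phi(0)-2\phi(y_+)+\sqrt P.$$
Since $\phi(0)=2\phi(t_0)$, this gives $y\ge t_0-C(\nu+s^{1/4})$. The terms $\nu$, $s^{1/4}$ and $bs$ are polynomially small in $\delta$. In contrast, $t_0b-a\ge1/(4\sqrt\xi)$ and $\xi\le\log_2\delta$. So $b(y-\nu)\ge(1+bs)a$ for large $\delta$, and (10) gives
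$$N-bD\le(1+bs)(N-aP).$$

Apply Lemma C.2 with $B=\mathbb R$ and $\rho=1$. We have $e^{-a^2/2}=2^{1-\xi}$ and $(1+a)^2\ge\xi$, so $p\le Cc_0/\delta$. In both cases, the hypothesis of Lemma C.1(a) holds with $h(z)=2\ln_+(p/z)/(1+a)$. Therefore
$$\delta K(s,b)^2\le1-\frac1{2\xi}+\frac{Cc_0}\xi<1$$
for small $c_0$. Theorem 2.1 gives $\sigma_{\rm cvx}\ge s$.

**Lower bound for $\xi<1$.** Take $s=b=c_0/\delta$. Use $N-bD\le N$ and Lemma C.2 with $a=0$. For every link, Lemma C.1(a) gives $K^2\le s^2+Cs<1/\delta$. So $\sigma_{\rm cvx}\ge c_0/\delta$.

**Upper bound.** Since $\Sigma$ is nonincreasing in $\nu$, it suffices to treat $\xi\ge1$. Take the reversed-wedge link with $\nu_f=\nu$. Its width satisfies $1\le t\le t_0$ for large $\delta$. The density of $X$ on $(-t,0)$ is at least $\phi(0)$, and $k_1^2\le t_0^2\xi+3$. For $s\in\mathcal S$, Lemma C.4 gives
$$\phi(0)\min\{s/k_1,\,t\}\le C\sqrt\xi\,2^\xi/\delta.$$
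The right side tends to zero, so $s\le C\xi2^\xi/\delta$. Lemma 2.1 completes the proof. ∎

### C.5 Proofs of Corollaries 2.1 and 2.2

**Corollary 2.1.** Take $\nu=|\nu_f|$. By (2), the ratio is at most $\xi/\Sigma^2$. There are three ranges.

- If $\xi\le\frac12\log_2\delta$, Theorem 2.2(b) bounds the ratio by $C\delta^2$.
- If $\frac12\log_2\delta\le\xi\le2\log_2\delta$, then $\Sigma\ge c\delta^{-1/2}$ by Theorem 2.2(b) and monotonicity in $\nu$. The ratio is $O(\delta\ln\delta)$.
- If $\xi\ge2\log_2\delta$, Theorem 2.2(a) bounds the ratio by $2\Gamma(1/2)$.

For the lower bound, the reversed-wedge link with $\xi=1$ has $\sigma_{\rm LS}^2\ge1-1/\delta$ and $\sigma_{\rm cvx}\le C/\delta$. ∎

**Corollary 2.2.** The divergence of $\sigma_{\rm cvx}$ follows from the uniformity in Theorem 2.2(a).

Let $I_s$ be the Fisher information of $W=X+sG$. By its definition [TPT20b, Theorem 3.2, with $x=0$], $\sigma_\star$ is at most any positive root of $\Phi(s)=1$, where
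$$\Phi(s):=\frac{1-s^2(1-s^2I_s)}{\delta s^2\big((1+s^2)I_s-1\big)}.$$
We have $s^2I_s=\mathbb E\big[\mathbb E[G\mid W]^2\big]\le1$. This tends to zero as $s\to0$, because $X$ has a bounded, piecewise continuous density. So $\Phi(0+)=\infty$.

For $\psi(w)=(-t-w)_+$ and small $s$, we have $|\mathbb E\psi'(W)|\ge cs$ and $\mathbb E\psi(W)^2\le Cs^3$. Hence
$$I_s\ge\frac{(\mathbb E\psi'(W))^2}{\mathbb E\psi(W)^2}\ge\frac cs .$$
It follows that $\Phi(s)\le C/(\delta s)$ for $s\le c$. By continuity, there is a root below $C/\delta$. ∎

## D Fundamental Limits for Monotone Links: Proofs for Section 3

### D.1 Auxiliary Results

Let $f$ be monotone with $|\nu_f|\le\nu$. Replacing $f$ by $-f$ only exchanges $X$ and $-X$. So we may assume that the odd function
$$g(x):=\mathbb P(f(x)=1)-\mathbb P(f(-x)=1)$$
is nondecreasing. The density of $Y=\pm X$ is $p_Y=(1\pm g)\phi$. For every $y$,
$$\nu_f=2\int_0^\infty xg(x)\phi(x)\,dx\ge2|g(y)|\phi(y).$$
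Let $T(y):=\mathbb E[Y-\mathbb EY;Y>y]\ge0$. Then
$$T(y)=\phi(y)\pm\Big(\int_y^\infty xg(x)\phi(x)\,dx-\nu_f\,\mathbb P(Y>y)\Big).$$
Both terms in the parentheses lie in $[0,\nu_f]$. We conclude that
$$p_Y\le\phi+\min\{\phi,\nu\},\qquad T\ge\phi-\min\{\phi,\nu\}.\tag{11}$$
Let $\phi_s$ be the density of $sG$. The definition of $N$, and integration by parts for $D$, give
$$N=s\,(p_Y*\phi_s)(v),\qquad D=(T*\phi_s)(v).\tag{12}$$
Put $L:=\sqrt{\ln\delta}$.

**Lemma D.1.** *Fix $\gamma\in(0,1)$. Let $\nu=O(\delta^{-1/2})$ and $b\ge(1+\gamma)s$. For large $\delta$, we have $N\le bD$ whenever $|v|\le(1-\gamma)(1+s^2)L$.*

*Proof.* By (11) and (12),
$$N-bD\le(\phi*\phi_s)(v)\,\big[s-b+(s+b)\,\omega\big],\qquad\omega:=\mathbb E\big[\min\{1,\nu/\phi(S)\}\,\big|\,S+sG=v\big].$$
The conditional law of $S$ is Gaussian, with mean $v/(1+s^2)$ and variance below one. Hence
$$\omega\le2Q(\gamma L/2)+\frac{\nu}{\phi\big((1-\gamma/2)L\big)}\to0 .\qquad∎$$

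### D.2 Proof of Theorem 3.1

**Part (a).** The upper bound is (2). For the lower bound, take $b=(1-\gamma)\sqrt\xi$ and $s=b/(1+\gamma)$. Since $\xi\ge1+\varepsilon$, we have $\sqrt{2/(1+s^2)}\le1-2\gamma$ for small $\gamma$. By (8), Lemma D.1 then covers every $v$ with $p_\delta\le P\le\frac12$. Apply Lemma C.1(b) and let $\gamma\to0$.

**Part (b), lower bound.** Fix $\epsilon\in(0,\xi)$. Choose $\gamma\in(0,\epsilon/4)$ so small that $(1-\gamma)(1-3\gamma)\sqrt\xi>\sqrt{\xi-\epsilon}$. Take
$$s=\delta^{-(1-\xi)/2-\epsilon},\qquad b=(1-\gamma)\sqrt\xi,\qquad a=\sqrt{\xi-\epsilon}\,L.$$
Let $p_\delta\le P\le\frac12$. If $v\le(1-\gamma)L$, then $N\le bD$ by (8) and Lemma D.1.

If $v>(1-\gamma)L$, let $B=((1-2\gamma)L,\infty)$. The event $E\cap\{Y\notin B\}$ requires $G>\gamma L/s$, so its probability is smaller than any power of $1/\delta$. By the Cauchy–Schwarz inequality, it contributes $o(p_\delta)$ to each of $P$, $N$ and $D$. Therefore $D\ge(1-3\gamma)LP$.

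On $B$, the density of $Y$ is at most $\rho=\delta^{-1/2+2\gamma}$. Also
$$\rho s\,e^{-a^2/2}=\delta^{-1+2\gamma-\epsilon/2}=o(p_\delta).$$
Lemma C.2 gives $N\le(a+1)P$. By the choice of $\gamma$, we again have $N\le bD$ for large $\delta$. Lemma C.1(b) yields $\Sigma_{\rm mon}\ge s$, and $\epsilon$ was arbitrary.

**Part (b), upper bound.** The dead-zone link with $2\phi(t)=\nu$ has $t^2=\ln\delta+O(1)$. So $k_1^2=\xi\ln\delta+O(1)$. The density of $X$ on $(-t,t)$ is at least $\nu/2$. For $s\in\mathcal S$, Lemma C.4 gives
$$\tfrac\nu2\min\{s/k_1,\,2t\}\le\delta^{\xi/2-1+o(1)}.$$
Hence $s\le\delta^{-(1-\xi)/2+o(1)}$, and Lemma 2.1 applies.

**Part (c).** Let $B=\{y:\phi(y)\le2\nu\}$. By (11), we have $p_Y\le4\nu$ on $B$ and $p_Y\le4T$ outside $B$. With $b=4s$, equation (12) gives
$$N-bD\le\mathbb E[G;E,Y\in B].$$
Lemma C.2 with $a=0$ and Lemma C.1(a) now give $K^2\le16s^2\nu^2+C\nu s$. For $s=c_0/(\delta\nu)$ with small $c_0$, this is below $1/\delta$. Apply Theorem 2.1. ∎

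### D.3 Proof of Corollary 3.1

The upper bound follows from (2) and Theorem 3.1(c) with $\nu=|\nu_f|$.

For the lower bound, take the dead-zone link with $\nu_f=1/4$. Then $k_1=O(1)$, so Lemmas C.4 and 2.1 give $\sigma_{\rm cvx}\le C/\delta$. On the other hand, (2) gives $\sigma_{\rm LS}^2\ge15/\delta$. ∎
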